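# The Price of a Short List of Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi introduced the problem of listing all strings of probability at least $\epsilon$ under an arbitrary distribution on $\{0,1\}^n$, given samples whose bits are independently erased or flipped. We study how the number of samples depends on the permitted list size $\ell$. The error rate is known, our upper bounds carry a factor polynomial in $n$, and our lower bounds hold for large enough $n$.

For a fixed flip probability $0<\nu<1/2$, small $\epsilon$, and $2/\epsilon\le\ell\le1/\epsilon^2$, the time and sample complexity is $\exp\Theta(\log(1/\epsilon)+(\epsilon^2\ell)^{-1/3})$. Hence the shortest list obtainable in polynomial time has size $\Theta(\epsilon^{-2}/\log^3(1/\epsilon))$.

Let $L=1/(1-\mu)$ for erasure probability $\mu$, and $L=(1-2\nu)^{-2}$ for flips. For fixed $c$, large $L$ and sufficiently small $\epsilon$, lists of size $\lceil(3/\epsilon)^c\rceil$ have complexity $(1/\epsilon)^{\Theta(L^{1/(2c-1)}/\log L)}$. This holds for $c>1$ under erasures and for $c\ge2$ under flips.

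Finally, we consider finding the best fit with support size $k$ at a fixed flip probability. The best approximation ratio achievable with polynomially many samples, with no limit on time, is $\sqrt k$ up to a factor $O(\log^{3/2}k)$.

**Keywords:** Population Recovery, Heavy Hitters, List Size, Agnostic Learning.

## 1 Introduction

Suppose that a laboratory is monitoring a virus. Its specimens contain a few common variants and an enormous number of rare ones, and its sequencer makes errors throughout every read. Any named sequence can be confirmed by a targeted assay, but assays are expensive. The laboratory therefore wants a short list that includes every common variant. It has one budget for reads and another for assays, and it would like to know the rate of exchange between them.

Batman, Impagliazzo, Murray and Paturi [1] called the task of producing such a list *enumeration*. Its attraction is that it requires no assumption about the rare strings. Later work showed that, without such assumptions, *estimating* probabilities from noisy samples takes a number of samples exponential in $n^{1/3}$ [3,11]. So a list is a natural thing to ask for, and its value depends on its length. There are at most $1/\epsilon$ strings of probability at least $\epsilon$. How many false candidates must accompany them?

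We answer this question with matching bounds. Under bit flips there is a threshold at list size about $1/\epsilon^2$. Lists of that size can be found in polynomial time, while lists shorter by a fixed power of $\epsilon$ need a number of samples exponential in a power of $1/\epsilon$. Where polynomial time is possible, we determine up to a constant factor how the degree of the polynomial depends on a high error rate.

A broader aim stated in [1] is to find the best small-support approximation to a distribution that need not have small support. We show that a square root governs this problem too.

### 1.1 Problem Definitions and Statements of the Results

**Underlying distribution.** The unknown distribution $D$ on $\{0,1\}^n$ is arbitrary. A string $x$ is an *$\epsilon$-heavy hitter* if $D(x)\ge\epsilon$.

**Error models.** A string $z$ is drawn from $D$, and we observe a corrupted version $y$. In the *lossy* model each bit is independently replaced by $*$ with probability $0<\mu<1$. In the *noisy* model each bit is independently flipped with probability $0<\nu<1/2$. The algorithm knows $\mu$ or $\nu$. We measure the error level by
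$$L=\frac1{1-\mu}\quad\text{(lossy)},\qquad L=\frac1{(1-2\nu)^2}\quad\text{(noisy)}.$$

**Goals.** An *$(\epsilon,\ell)$-enumeration* algorithm outputs at most $\ell$ strings. With probability at least $2/3$, they must include every $\epsilon$-heavy hitter.

Let $\mathrm{OPT}_k$ be the total variation distance from $D$ to the nearest distribution with support size at most $k$. An *$(\alpha,\epsilon)$-best-fit* algorithm outputs a distribution with support size at most $k$. With probability at least $2/3$, its distance from $D$ must be at most $\alpha\cdot\mathrm{OPT}_k+\epsilon$.

Logarithms are natural. In time bounds, operations on real numbers, including elementary functions, count as one step.

Our first result fixes the noise rate and lets the list size vary.

**Theorem 1.** *Fix $0<\nu<1/2$. Let $\epsilon$ be sufficiently small, let $\ell$ be an integer with $2/\epsilon\le\ell\le1/\epsilon^2$, and put*
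$$\Phi=\log(1/\epsilon)+(\epsilon^2\ell)^{-1/3}.$$
*In the noisy model, $(\epsilon,\ell)$-enumeration is possible with $n^{O(1)}e^{O(\Phi)}$ time and samples. For every $n\ge3\ell$, it requires $e^{\Omega(\Phi)}$ samples. The constants depend only on $\nu$.*

Thus lists of size $O(\epsilon^{-2}/\log^3(1/\epsilon))$ can be found in time $\mathrm{poly}(n,1/\epsilon)$, and asymptotically shorter lists cannot. At the other end of the range, a list of size $\lceil2/\epsilon\rceil$ costs $\exp\Theta(\epsilon^{-1/3})$.

Our second result fixes the exponent of the list size and lets the error level vary.

**Theorem 2.** *Fix $c>1$ in the lossy model, or $c\ge2$ in the noisy model. Let $L$ be sufficiently large in terms of $c$, let $\epsilon\le\exp(-\log^2L)$, and put*
$$\ell=\lceil(3/\epsilon)^c\rceil,\qquad \kappa=\frac{L^{1/(2c-1)}}{\log L}.$$
*Then $(\epsilon,\ell)$-enumeration is possible with $n^{O(1)}(1/\epsilon)^{O(\kappa)}$ time and samples. For every $n\ge L^2\log(1/\epsilon)$, it requires $(1/\epsilon)^{\Omega(\kappa)}$ samples. The constants depend only on $c$.*

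Theorem 1 shows that the condition $c\ge2$ is necessary in the noisy model. In both theorems, the factor $n^{O(1)}$ is absorbed by the other factor at the smallest $n$ for which the lower bound is stated.

**Theorem 3.** *Fix $0<\nu<1/2$. In the noisy model, a $(7\sqrt k,\epsilon)$-best fit can be found from $\mathrm{poly}(n,k,1/\epsilon)$ samples. For large $k$, $n\ge k-1$ and $\alpha\ge1$, an $(\alpha,1/4)$-best fit requires $\exp(\Omega((k/\alpha^2)^{1/3})-O(1))$ samples. The constants and the degree of the polynomial depend only on $\nu$.*

So polynomially many samples force $\alpha=\Omega(\sqrt k/\log^{3/2}k)$. Theorem 3 concerns samples only. Its algorithm uses exhaustive search, and we do not know whether the ratio $O(\sqrt k)$ is attainable in polynomial time.

### 1.2 State of the Art

Population recovery was introduced by Dvir et al. [5] and Wigderson and Yehudayoff [13].

For noisy samples from an arbitrary distribution, the enumeration algorithm of [1] has list size $(1/\epsilon)^{O(\log\log(1/\epsilon))}$, and its running time is of the same form times $\mathrm{poly}(n)$. Estimation gives lists of size $O(1/\epsilon)$, but its complexity for large $n$ is $\exp\Theta(n^{1/3}\log^{2/3}(1/\epsilon))$. This was shown by De, O'Donnell and Servedio [3] and by Polyanskiy, Suresh and Wu [11]. As [1] points out, lower bounds for estimation do not by themselves apply to enumeration.

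For lossy samples, Moitra and Saks [10] gave a polynomial time estimation algorithm. The optimal exponent of $1/\epsilon$ for estimation is $2\max(1,L-1)$ [11]. The enumeration lower bound of [1] says that either the list size or the sample size has exponent $\Omega(\log L/\log\log L)$. Theorem 2 closes this gap for every fixed list exponent $c>1$. For example, the right exponent for quadratic lists is $\Theta(L^{1/3}/\log L)$.

For noisy samples with support size $k$, the algorithm of [13] was improved by Lovett and Zhang [9], and then made polynomial by De, Saks and Tang [4]. These results are stated for $\mathrm{OPT}_k=0$.

Several of our tools come from earlier work.

- Branch-and-prune and the one-bit unbiased estimators are used in [1,5].
- We split a candidate set by the first disagreement with a majority string, as in the halving algorithm [8] and in Kothari's quantum algorithm for oracle identification [7].
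- The polynomial in Section 3 is the classical Jackson kernel.
- The lower bounds use finite differences supported on squares, as in Špalek's dual polynomial for OR [12] and its extension to thresholds [2].
- Section 5 follows [9] in first removing distant strings and then using induction inside a small Hamming ball.

The main new ingredient is a family of nonnegative estimable functions whose sum is at most one on the *whole* cube. Nonnegativity stops the rest of $D$ from cancelling a heavy hitter. The bound on the sum limits the number of false candidates that it can create.

## 2 Branch-and-Prune with Soft Decoders

An *estimator* for $f:\{0,1\}^n\to\mathbb R$ is a function $F$ of the observed sample such that $\mathbf E[F(y)\mid z]=f(z)$ for every $z$. We say that $f$ has *cost* at most $M$ if it has an estimator with $\mathbf E[F(y)^2\mid z]\le M^2$ for every $z$. When we build a function on a set of positions, its estimator reads only those positions. A *literal* is one of the functions $z_i$ or $1-z_i$.

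**Lemma 1.**

1. *If each $f_i$ has cost at most $M_i$, then $\sum\lambda_if_i$ has cost at most $\sum|\lambda_i|M_i$.*
2. *If they are built on disjoint sets of positions, then $\prod f_i$ has cost at most $\prod M_i$.*
3. *A literal $b$ has cost at most $\sqrt L$. For $0\le a\le1$, the function $1-ab$ has cost at most $e^{La^2/2}$. In the lossy model it has cost at most $1$ if also $a\le2/L$.*

*Proof.* The first part is the triangle inequality. The second holds because the errors are independent given $z$.

For the third, assume by symmetry that $b=z_i$. Put $Z=L\cdot\mathbf 1[y_i=1]$ in the lossy model and $Z=(y_i-\nu)/(1-2\nu)$ in the noisy model. Given $z$, we have $\mathbf EZ=b$ and $\mathbf EZ^2\le L$. Hence
$$\mathbf E(1-aZ)^2=(1-ab)^2+a^2\operatorname{Var}Z\le1+La^2.$$
In the lossy model the left side equals $1-b(2a-La^2)$, which is at most $1$ for $a\le2/L$. ∎

A *soft decoder* for $T\subseteq\{0,1\}^m$, with *success* $\varphi$ and *cost* $M$, is a family of functions $(f_x)_{x\in T}$, each of cost at most $M$, such that
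$$f_x(z)\ge0,\qquad \sum_{x\in T}f_x(z)\le1\quad\text{for all }z\in\{0,1\}^m,\qquad f_x(x)\ge\varphi .$$
It is *explicit* if its estimators can be constructed and evaluated in time polynomial in $m$, $|T|$ and $M$.

**Lemma 2.** *Suppose that every set of at most $2\ell$ strings of a common length has an explicit soft decoder with success $\varphi$ and cost $M$, where $\epsilon\ell\varphi\ge3/2$. Then $(\epsilon,\ell)$-enumeration is possible with $\mathrm{poly}(n,\ell,M)$ time and samples.*

*Proof.* For $m=1,\dots,n$, we maintain at most $\ell$ strings of length $m$ that include the prefixes of all heavy hitters. Extend each string from the previous stage by $0$ and by $1$, obtaining a set $T$. Let $D_m$ be the law of the first $m$ bits. Define the *score* of $x\in T$ to be $\mathbf E_{z\sim D_m}f_x(z)$. Scores are nonnegative and sum to at most one.

Use the median of means on $O(M^2\ell^2\log(2n\ell))$ fresh samples to estimate every score within $1/(4\ell)$, each with failure probability at most $1/(6n\ell)$. Keep the $\ell$ strings with the largest estimates, or all of $T$ if it is smaller.

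With probability at least $2/3$, every estimate in every stage is accurate. The prefix of a heavy hitter has score at least $\epsilon\varphi\ge3/(2\ell)$. If it were pruned, then $\ell$ other strings would each have score at least $1/\ell$. The scores would then sum to more than one. ∎

**Splitting the candidates.** We construct soft decoders recursively. Suppose $|T|\ge2$. While more than one string remains, choose a position on which the remaining strings disagree, and remove those with the less common value there, breaking ties arbitrarily. Let $T_j$ be the $j$th set removed, and let $b_j$ be the literal that indicates its value at the chosen position. The last remaining string forms a block $T_r$, and we let $b_r$ be the constant $1$.

The chosen positions are distinct. The fractions $q_j=|T_j|/|T|$ sum to one, and each is at most $1/2$. Every string in $T_j$ satisfies
$$b_1=\dots=b_{j-1}=0,\qquad b_j=1. \tag{1}$$

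A *selector* with *gains* $g_1,\dots,g_r$ is a family of nonnegative functions $s_j$ with three properties:

- $s_j$ is built on the positions of $b_1,\dots,b_j$;
- $\sum_js_j\le1$ everywhere;
- $s_j\ge g_j$ whenever (1) holds.

Given a selector, and soft decoders $(f^{(j)}_x)$ for the blocks, put
$$f_x=s_j\,f_x^{(j)}\qquad(x\in T_j).$$
For a singleton, put $f_x=1$. These functions are nonnegative and sum to at most one.

The decoder of $T_j$ uses only positions on which $T_j$ is not constant. By (1), these are disjoint from the positions used by $s_j$. Consider the chain of nested blocks that leads from $T$ to $\{x\}$. Then **$f_x(x)$ is at least the product of the gains along this chain, and the cost of $f_x$ is at most the product of the costs.** The chain has at most $\log_2|T|$ steps.

We will also *mix* selectors. Partition the blocks into classes, and build a selector for each class from the literals of that class alone, in their original order. Multiply these selectors by weights whose sum is at most one. The result is a selector for all the blocks, in which each gain is multiplied by the weight of its class.

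## 3 Enumeration Algorithms

### 3.1 Selectors

For $\gamma_j\in(0,1]$, the *elementary selector* is
$$s_j=\gamma_jb_j\prod_{i<j}(1-\gamma_ib_i).$$
Its sum telescopes to at most one, and its gains are $\gamma_j$. By Lemma 1, its cost is at most $\sqrt L\exp(\frac L2\sum\gamma_i^2)$. When every $\gamma_j$ equals $1$, each $s_j$ is a product of literals, so the cost is also at most $L^{r/2}$.

The cost depends on the *squares* of the gains. For fixed $L$, we can therefore afford $\gamma_j=\sqrt{q_j}$ at every step, which gives success $|T|^{-1/2}$. This is the source of the list size $1/\epsilon^2$. For the sharp bounds, we replace the product by a function that falls more steeply for the same cost.

**Lemma 3.** *Let $b_1,b_2,\dots$ be literals on distinct positions, let $\gamma_j>0$, and put $\sigma=\sum\gamma_jb_j$. Let $d\ge1$ be an integer and let $0<\tau\le1$. Assume that $\tau=1$ or $\sum\gamma_j\le d^2$. There is a function $h$, depending only on $d$ and $\tau$, such that $h(0)=1$, $0\le h(\sigma)\le\min(1,\sigma^{-2})$, and $h(\sigma)$ has cost at most*
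$$(8/\tau)^{2d}\exp\Big(\frac{2L\tau^2}{d^2}\sum_j\gamma_j^2\Big).$$
*In the lossy model, the exponential factor can be omitted if $L\tau\max_j\gamma_j\le d$.*

*Proof.* Let
$$F(v)=\prod_{i=1}^{d-1}\Big(1-\frac{v}{\sin^2(i\pi/d)}\Big)^2,\qquad\text{so that}\qquad F(\sin^2\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^4 .$$
Then $F(0)=1$, and $0\le F(v)\le\min(1,d^{-4}v^{-2})$ on $[0,1]$. Put
$$u=e^{-\tau\sigma/d^2},\qquad h(\sigma)=u\,F\big((1-u)/\tau\big).$$
Either hypothesis ensures that $(1-u)/\tau\in[0,1]$, so $0\le h\le1$. For $t>0$ we have $e^{-t}/(1-e^{-t})^2=1/(4\sinh^2(t/2))\le t^{-2}$. Therefore
$$h(\sigma)\le\frac{\tau^2u}{d^4(1-u)^2}\le\sigma^{-2}.$$

As a polynomial in $u$, the function $h$ has degree less than $2d$. The linear factor $1-(1-u)/(\tau\sin^2(i\pi/d))$ has coefficients of total absolute value at most $2/(\tau\sin^2(i\pi/d))$. Since $\prod_{i=1}^{d-1}\sin(i\pi/d)=d/2^{d-1}$, the coefficients of $h$ have total absolute value at most $(8/\tau)^{2d}$.

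Finally, each power of $u$ below $2d$ is a product $\prod_j(1-a_jb_j)$ with $0\le a_j\le\min(1,2\tau\gamma_j/d)$. Both cost bounds now follow from Lemma 1. ∎

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_r\in(0,1]$ and $\gamma^*=\max\gamma_j$. There is a selector with gains $\gamma_j/4$ and cost at most $\sqrt L\,e^{O(B)}$, for each of the following choices of $B$:*

- *(a) $B=1+(L\sum\gamma_j^2)^{1/3}$;*
- *(b) $B=1+L\gamma^*$, in the lossy model;*
- *(c) $B=d\log(2+L\gamma^*/d)$, for any positive integer $d$ with $d^2\ge\sum\gamma_j$.*

*Also:*

- *(d) For $0<\delta<1$, there is a selector with all gains $1-\delta$ and cost at most $\sqrt L\exp O((Lr/\delta)^{1/3})$.*

*Proof.* Put $\sigma_j=\sum_{i\le j}\gamma_ib_i$ and
$$s_j=\tfrac14\gamma_jb_j\,h(\sigma_{j-1}).$$
The gains are as claimed. We check that $\sum_j\gamma_jb_jh(\sigma_{j-1})\le4$. The terms with $\sigma_{j-1}<2$ contribute at most $3$. Every other term is at most $\int_{\sigma_{j-1}}^{\sigma_j}(t-1)^{-2}\,dt$, because $\sigma_j-\sigma_{j-1}\le1$. These terms contribute at most $\int_2^\infty(t-1)^{-2}dt=1$.

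The costs come from Lemma 3.

- For (a), take $\tau=1$ and $d=\lceil(L\sum\gamma_j^2)^{1/3}\rceil$.
- For (b), take $\tau=1$ and $d=\lceil L\gamma^*\rceil$.
- For (c), take $\tau=\min(1,d/(L\gamma^*))$. Then $\sum\gamma_j^2\le\gamma^*d^2$, so the exponential factor is at most $e^{2d}$.

For (d), give every literal the weight $\sqrt{2/\delta}$ in Lemma 3, choose $\tau$ and $d$ as in (a), and put $s_j=(1-\delta)b_jh(\sigma_{j-1})$. Then
$$\sum_js_j\le(1-\delta)\Big(1+\frac\delta2\sum_{i\ge1}i^{-2}\Big)\le1. \qquad ∎$$

Each estimator here is a linear combination of at most $2d$ explicit products, and $d$ is at most a constant times the exponent in the cost bound. The resulting soft decoders are therefore explicit.

### 3.2 A Fixed Noise Rate

**Proposition 5.** *Fix $L$. For every $K_0\ge1$, every set of $K$ strings has an explicit soft decoder with success*
$$\min\Big(\frac34,\ \frac3{64}\sqrt{K_0/K}\Big)$$
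*and cost $\exp O(\log K+K_0^{1/3})$.*

*Proof.* Call a set *small* if it has at most $K_0$ elements, and *large* otherwise.

For a small set of size $K'$, use Lemma 4(d) with $\delta=\frac1{16}\sqrt{K'/K_0}$. Along a chain of small sets, the $i$th set, counting from zero, has size at most $2^{-i}K_0$. The values of $\delta$ therefore sum to at most $\frac1{16}\sum_i2^{-i/2}<1/4$, and the gains multiply to at least $3/4$. Since $r\le K'$, the quantities $(Lr/\delta)^{1/3}$ are $O(2^{-i/6}K_0^{1/3})$. Their sum is $O(K_0^{1/3})$.

For a large set of size $K'$, mix two selectors.

- The large blocks get weight $3/4$ and the elementary selector with $\gamma_j=\frac43\sqrt{q_j}<1$. The resulting gains are $\sqrt{q_j}$, and the cost is $O(1)$.
- The small blocks get weight $1/4$ and the selector of Lemma 4(a) with $\gamma_j=\sqrt{K_0/K'}$. The resulting gains are $\frac1{16}\sqrt{K_0/K'}$. Since $\sum\gamma_j^2\le K_0$, the cost is $\exp O(K_0^{1/3})$.

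Suppose that a chain starts at a large set, and let $K'$ be the size of its last large set. The steps up to that set have total gain $\sqrt{K'/K}$. Exactly one step passes from a large set to a small set. The product of all the gains is at least
$$\sqrt{K'/K}\cdot\tfrac1{16}\sqrt{K_0/K'}\cdot\tfrac34=\tfrac3{64}\sqrt{K_0/K}.$$
Multiplying the costs along the at most $\log_2K$ steps gives the cost bound. ∎

*Proof of the upper bound in Theorem 1.* Take $K_0=2048/(\epsilon^2\ell)$. For $K\le2\ell$, the success in Proposition 5 is at least $\min(3/4,\,3/(2\epsilon\ell))$. This equals $3/(2\epsilon\ell)$ because $\epsilon\ell\ge2$. The cost is $e^{O(\Phi)}$, so Lemma 2 gives the result. ∎

### 3.3 Heavy Loss or Noise

In this subsection, constants may depend on $c$. Put
$$\beta=1-1/c,\qquad\Lambda=L^{1/(2c-1)},\qquad R=\Lambda^{2c}=L\Lambda,\qquad I=\lceil\log_2R\rceil .$$
Then $\kappa=\Lambda/\log L$, $I=\Theta(\log L)$, and $\log L=O(\kappa)$.

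**Proposition 6.** *Let $c>1$ in the lossy model, or $c\ge2$ in the noisy model, and let $L$ be sufficiently large. Every set of $K$ strings has an explicit soft decoder with success $K^{-\beta}$ and cost $K^{O(\kappa)}$.*

*Proof.* The fractions $q_j$ along a chain multiply to $1/K$. It therefore suffices to give, at each step, a selector in which $s_j$ has gain $q_j^\beta$ and cost $\exp O(\kappa\log(1/q_j))$. This budget absorbs any factor $L^{O(1)}$, since $q_j\le1/2$.

Let $\theta=(1-2^{-\beta})/2$. Choose a constant $i_0\ge1$ such that $16i^22^{-i\beta}\le\theta$ for all $i\ge i_0$. For large $L$ we have $I>i_0$. We mix three kinds of classes.

*Blocks with $q_j>2^{-i_0}$.* There are $O(1)$ of these. Give them weight $2^{-\beta}$ and the elementary selector with all $\gamma_j=1$. The gains are $2^{-\beta}\ge q_j^\beta$, and the cost is $L^{O(1)}$.

*Blocks with $q_j\le2^{-I}$.* Give them weight $\theta$, and put $\gamma_j=4q_j^\beta/\theta\le1$. In the lossy model, use Lemma 4(b), for which
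$$L\gamma^*=O(LR^{-\beta})=O(\Lambda).$$
In the noisy model, use Lemma 4(a). Here $2\beta\ge1$ and $\sum q_j\le1$, so
$$L\sum\gamma_j^2=O(LR^{1-2\beta})=O(\Lambda^3).$$
In both models the gains are $q_j^\beta$ and $B=O(\Lambda)$. This is within the budget, because $\log(1/q_j)\ge\log L$.

*Blocks with $2^{-i-1}<q_j\le2^{-i}$, for $i_0\le i<I$.* Each $i$ defines one class, with at most $2^{i+1}$ blocks. Put $\Delta=I-i$ and $\omega=\min(i,\Delta)$. Give the class weight $\theta/(4\omega^2)$. These weights sum to less than $\theta$. Apply Lemma 4(c) with
$$\gamma_j=\gamma=16\omega^22^{-i\beta}/\theta\le1,\qquad d=\big\lceil\sqrt{2^{i+1}\gamma}\,\big\rceil=\Theta\big(\omega2^{i/(2c)}\big).$$
The resulting gains are $2^{-i\beta}\ge q_j^\beta$. Since $R^{1/(2c)}=\Lambda$ and $R^{1-1/(2c)}=L$, we have
$$d=O\big(\Lambda\Delta2^{-\Delta/(2c)}\big),\qquad L\gamma/d=O(\Delta2^\Delta).$$
Thus $B=O(\Lambda\Delta^22^{-\Delta/(2c)})$. Using $I/i\le1+\Delta$, we obtain
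$$B\le\frac{\Lambda i}{I}\cdot O\big(\Delta^2(1+\Delta)2^{-\Delta/(2c)}\big)=O(\kappa i),$$
which is within the budget.

The total weight is at most $2^{-\beta}+2\theta=1$. ∎

*Proof of the upper bound in Theorem 2.* For $K\le2\ell$, the success is at least $\varphi=(2\ell)^{-\beta}$. Hence $\epsilon\ell\varphi\ge\epsilon\ell^{1/c}/2\ge3/2$, and Lemma 2 applies. ∎

## 4 Lower Bounds on Enumeration

We construct one background distribution in which any of many strings can be made heavy, with almost no effect on the observed samples.

For a signed measure $\xi$ on $\{0,1\}^m$, define its *moments* by $\xi[S]=\sum_z\xi(z)\prod_{i\in S}z_i$. Write $\widetilde\xi$ for its image under the error model.

**Lemma 7.** *Let $J\ge1$ be an integer and let $0<p\le1$. Suppose that $\xi[S]=0$ whenever $|S|<J$, and that $mp^2\le(L-1)J/100$. Then $\|\widetilde\xi\|_1\le H2^{-J}$ in each of the following cases:*

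1. *The model is lossy, $p=1$, and $\|\xi\|_1\le H$.*
2. *The model is noisy, and $|\xi[S]|\le Hp^{|S|}$ for all $S$.*

*Proof.* In the lossy case, inclusion-exclusion shows that every marginal of $\xi$ on fewer than $J$ positions is zero. The probability that at least $J$ positions are revealed is at most $(em/(JL))^J\le2^{-J}$. This proves the first case.

In the noisy case, let $P_z$ be the law of a noisy copy of $z$, and let $P_0$ correspond to the all-zero string. Then
$$\frac{P_z(y)}{P_0(y)}=\prod_i(1+z_i\chi(y_i)),\qquad \chi(1)=\frac{1-2\nu}{\nu},\quad \chi(0)=-\frac{1-2\nu}{1-\nu}.$$
Under $P_0$, the variables $\chi(y_i)$ are independent, with mean zero and variance $4/(L-1)$. The density of $\widetilde\xi$ relative to $P_0$ is $\sum_S\xi[S]\prod_{i\in S}\chi(y_i)$. By Cauchy–Schwarz and orthogonality,
$$\|\widetilde\xi\|_1^2\le H^2\sum_{s\ge J}\frac1{s!}\Big(\frac{4mp^2}{L-1}\Big)^s\le H^2\sum_{s\ge J}(e/25)^s\le H^24^{-J}. \qquad ∎$$

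**Lemma 8.** *Let $1\le w\le N$ be integers, let $0<p\le1$, and put $p_i=pi^2/N^2$. There are real numbers $\lambda_w,\dots,\lambda_N$ such that*
$$Q(0)+\sum_{i=w}^N\lambda_iQ(p_i)=0$$
*for every polynomial $Q$ of degree at most $N-w$, and*
$$A:=\sum_{i=w}^N|\lambda_i|p_i^{-w}\le\Big(\frac{30N^2}{pw^2}\Big)^w .$$

*Proof.* Every polynomial $P$ of degree less than $2N$ satisfies $\sum_{i=-N}^N(-1)^i\binom{2N}{N+i}P(i)=0$. Apply this to the even polynomial
$$P(i)=Q(pi^2/N^2)\prod_{j=1}^{w-1}(1-i^2/j^2),$$
which has degree at most $2N-2$. This gives the identity, with
$$\lambda_i=2(-1)^i\frac{\binom{2N}{N+i}}{\binom{2N}N}\prod_{j=1}^{w-1}\Big(1-\frac{i^2}{j^2}\Big).$$
For $i\ge w$ we have $|\lambda_i|\le2i^{2w-2}/((w-1)!)^2$. Since $\sum_{i\ge w}i^{-2}\le2/w$, it follows that $A\le4w(N^2/p)^w/(w!)^2$. Now use $w!\ge(w/e)^w$, $4w\le4^w$ and $4e^2<30$. ∎

**Proposition 9.** *Let $1\le w\le N$ and $m\ge w$ be integers, and put $J=N-w+1$. Let $0<p\le1$, with $p=1$ in the lossy model. Suppose that*
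$$\epsilon\Big(\frac{30N^2}{pw^2}\Big)^w\le1,\qquad mp^2\le\frac{(L-1)J}{100},\qquad\binom mw\ge3\ell. \tag{2}$$
*Then for $n\ge m$, every $(\epsilon,\ell)$-enumeration algorithm uses at least $2^J/3$ samples.*

*Proof.* Fix all positions after the first $m$ to zero. Let $\mathrm{Ber}_q$ be the product distribution in which each of the first $m$ bits is $1$ with probability $q$. For a set $X\subseteq[m]$ of size $w$, let $\mathrm{Ber}_q^X$ be the same distribution with the bits in $X$ forced to be $1$. Then $\mathrm{Ber}_q\ge q^w\mathrm{Ber}_q^X$ pointwise. Also, $\mathrm{Ber}_0^X$ is the point mass at the indicator string $1_X$.

With the numbers from Lemma 8, define
$$D_*=(1-\epsilon A)\,\mathrm{Ber}_0+\epsilon\sum_i|\lambda_i|p_i^{-w}\,\mathrm{Ber}_{p_i},$$
$$D_X=D_*+\epsilon\Big(\mathrm{Ber}_0^X+\sum_i\lambda_i\mathrm{Ber}_{p_i}^X\Big).$$
Since $\epsilon A\le1$, the measure $D_*$ is a probability distribution. It dominates $\epsilon\sum_i|\lambda_i|\mathrm{Ber}^X_{p_i}$, so $D_X\ge\epsilon\,\mathrm{Ber}_0^X$. Taking $Q=1$ in Lemma 8 shows that $D_X$ has total mass one. Thus $D_X$ is a distribution in which $1_X$ is an $\epsilon$-heavy hitter.

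The difference $D_X-D_*$ is the product of a point mass on the positions in $X$ and the signed measure
$$\xi=\epsilon\Big(\mathrm{Ber}_0+\sum_i\lambda_i\mathrm{Ber}_{p_i}\Big)$$
on $[m]\setminus X$. By Lemma 8, the moments of $\xi$ of order less than $J$ vanish. Moreover, $\|\xi\|_1\le\epsilon+\epsilon A\le2$ and $|\xi[S]|\le2p^{|S|}$. By Lemma 7, $\widetilde D_X$ and $\widetilde D_*$ are within total variation distance $2^{-J}$.

Run a $t$-sample algorithm on $D_*$. By averaging, some string $1_X$ appears on its list with probability at most $\ell/\binom mw\le1/3$. Under $D_X$, the same string must appear with probability at least $2/3$. Hence $t2^{-J}\ge1/3$. ∎

*Proof of the lower bound in Theorem 1.* Take
$$w=1,\qquad m=3\ell,\qquad N=\Big\lfloor\Big(\frac{L-1}{270000\,\epsilon^2\ell}\Big)^{1/3}\Big\rfloor,\qquad p=30\epsilon N^2 .$$
Since $\ell\ge2/\epsilon$, we have $p=O(\epsilon^{1/3})$, which is at most $1$ for small $\epsilon$. If $N\ge1$, then (2) holds, and $2^N/3$ samples are needed.

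Separately, consider the $3\ell$ distributions that put mass $\epsilon$ on one of the first $3\ell$ unit vectors and the rest on the all-zero string. Each is within distance $\epsilon$ of the point mass at zero. The same averaging argument shows that $1/(3\epsilon)$ samples are needed. For small $\epsilon$, the larger of the two bounds is $e^{\Omega(\Phi)}$. ∎

*Proof of the lower bound in Theorem 2.* Let $0<\eta\le1/6$ be a constant, chosen below in terms of $c$. Take
$$p=1,\qquad d=\lfloor\eta L^{1/(2c-1)}\rfloor,\qquad w=\Big\lfloor\frac{\log(1/\epsilon)}{\log(30d^2)}\Big\rfloor,\qquad N=dw,\qquad m=\Big\lfloor\frac{(L-1)J}{100}\Big\rfloor .$$
The first two conditions in (2) hold by construction. For large $L$, we have $d\ge2$, $30d^2\le L^2$, and
$$Ldw/500\le m\le L^2\log(1/\epsilon).$$

The assumption on $\epsilon$ gives $w\ge(\log L)/4$, and so $30d^2\le e^{8w}$. Hence $1/\epsilon\le(30d^2)^{w+1}\le(30e^8d^2)^w$. It follows that $3\ell\le(Cd^{2c})^w$, where $C=6(90e^8)^c$.

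Choose $\eta$ so that $\eta^{2c-1}\le1/(500C)$. Then
$$\binom mw\ge(m/w)^w\ge(Ld/500)^w\ge(Cd^{2c})^w\ge3\ell .$$
By Proposition 9, the number of samples is at least $2^{(d-1)w+1}/3=(1/\epsilon)^{\Omega(\kappa)}$. ∎

## 5 Upper and Lower Bounds for the Best Fit

In this section the model is noisy and $\nu$ is fixed. To compare two sparse hypotheses, we need an estimable test that separates them. The test must also be bounded on the whole cube, so that the rest of $D$ has little effect on it. We write $\langle f,g\rangle=\sum_zf(z)g(z)$, and $|x|$ for the Hamming weight of $x$.

**Lemma 10.** *Let $f:\{0,1\}^n\to\mathbb R$ have support size at most $k$, where $k\ge1$, and put $W(f)=\sum_{x\in\operatorname{supp}f}2^{|x|}$. There is a function $g:\{0,1\}^n\to[-1,1]$ of cost at most $W(f)^{4L+4}$ such that $\langle f,g\rangle\ge\|f\|_1/\sqrt k$.*

*Proof.* Put $a=4L+4$ and $W=W(f)$, and use induction on $n$. If $f=0$, take $g=0$. If $f$ is supported on the all-zero string, take $g$ to be its sign. Otherwise, we may assume that the support size is exactly $k$.

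For a position $i$, let $p_i$ be the fraction of support strings with $x_i=1$. Let $p_i'$ be the same fraction when $x$ has weight $2^{|x|}$. This weighting cannot decrease the mean of $|x|$, so $\sum p_i'\ge\sum p_i>0$. Since $p_i$ and $p_i'$ vanish together, some position has $0<p_i\le p_i'$. Fix it, and call the two fractions $p$ and $p'$.

Let $f_0,f_1$ be the restrictions of $f$ to $z_i=0,1$, viewed as functions of the other positions. Then $W(f_0)=(1-p')W$ and $W(f_1)=p'W/2$, and $f_1$ has support size $pk$. Let $g_0,g_1$ be the tests given by induction.

If $p'\ge1/4$, put $g=(1-z_i)g_0+z_ig_1$. The required correlation is immediate. The cost is at most $2\sqrt L\,(3W/4)^a\le W^a$.

If $p'<1/4$, put $\gamma=2\sqrt p<1$ and $f'=f_0+(1-\gamma)f_1$. This function has support size at most $k$, and $W(f')\le(1-p'/2)W$. Let $g'$ be its test, and put
$$g=\gamma z_i\,g_1+(1-\gamma z_i)\,g' .$$
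Then $|g|\le1$, and
$$\langle f,g\rangle=\gamma\langle f_1,g_1\rangle+\langle f',g'\rangle\ge\frac{2\|f_1\|_1}{\sqrt k}+\frac{\|f_0\|_1-\|f_1\|_1}{\sqrt k}=\frac{\|f\|_1}{\sqrt k}.$$
By Lemma 1, the cost of $g$ divided by $W^a$ is at most
$$\sqrt L\,(p')^a+e^{2Lp-ap'/2}\le p'+e^{-2p'}\le1. \qquad ∎$$

**Lemma 11.** *Let $f$ have support size at most $k$, where $k\ge2$. There is a function $g:\{0,1\}^n\to[-1,1]$ of cost $k^{O(1)}$ such that $\langle f,g\rangle\ge\|f\|_1/(2\sqrt k)$.*

*Proof.* Assume $f\ne0$. We first turn one noisy sample into two noisier samples that are independent given $z$. This is an instance of the universality of randomized response [6].

Define $\nu'<1/2$ by $((1-\nu')/\nu')^2=(1-\nu)/\nu$. Let $Q_b$ be the law of two independent $\nu'$-noisy copies of a bit $b$. On observing a bit $y_i$, draw a pair of bits from
$$\frac{(1-\nu)Q_{y_i}-\nu Q_{1-y_i}}{1-2\nu}.$$
The choice of $\nu'$ makes this a probability distribution, and its average given $z_i$ is $Q_{z_i}$. Doing this independently at each position produces the two samples $y'$ and $y''$.

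Let $v(y')$ be the string in $\operatorname{supp}f$ nearest to $y'$, with ties broken in a fixed way. Put $\pi_v(z)=\mathbf P[v(y')=v\mid z]$. For $z\in\operatorname{supp}f$, Hoeffding's inequality and a union bound show that $v(y')$ is farther than $r$ from $z$ with probability at most $k\exp(-(1-2\nu')^2r/2)$. Choose $r=O(\log k)$ so that this is at most $\delta=1/(4k)$.

Let $f_v$ be the restriction of $f\pi_v$ to the ball of radius $r$ about $v$. Apply Lemma 10 to $f_v$, with $v$ as the origin and with noise rate $\nu'$. Since $W(f_v)\le k2^r$, this gives a test $g_v$ with an estimator $G_v$ of cost $k^{O(1)}$.

Put $g=\sum_v\pi_vg_v$, so that $|g|\le1$. By conditional independence, $G_{v(y')}(y'')$ has mean $g(z)$ and second moment $k^{O(1)}$. Averaging it over the coins used to form $y'$ and $y''$ gives an estimator of no greater cost. Finally,
$$\langle f,g\rangle\ge\sum_v\langle f_v,g_v\rangle-\delta\|f\|_1\ge\Big(\frac{1-\delta}{\sqrt k}-\delta\Big)\|f\|_1\ge\frac{\|f\|_1}{2\sqrt k}. \qquad ∎$$

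*Proof of the upper bound in Theorem 3.* We use a minimum distance estimate [14]. Put $\epsilon'=\epsilon/(10\sqrt k)$. Let $\mathcal H$ consist of the distributions with support size at most $k$ whose probabilities are multiples of $1/\lceil k/\epsilon'\rceil$. Then $\log|\mathcal H|=O(k(n+\log(k/\epsilon')))$, and some $P^*\in\mathcal H$ is within distance $\mathrm{OPT}_k+\epsilon'$ of $D$.

For each pair $P,Q\in\mathcal H$, take the test that Lemma 11 gives for $P-Q$, which has support size at most $2k$. By the median of means, $\mathrm{poly}(n,k,1/\epsilon)$ samples suffice to estimate the means of all these tests under $D$ within $\epsilon'$, with probability at least $2/3$. Output the $\widehat P\in\mathcal H$ whose test means have the smallest maximum discrepancy from the estimates.

The discrepancy of $P^*$ is at most $2\,\mathrm{OPT}_k+3\epsilon'$, so the same bound holds for $\widehat P$. The test for $\widehat P-P^*$ then gives
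$$\tfrac12\|\widehat P-P^*\|_1\le\sqrt{2k}\,(4\,\mathrm{OPT}_k+6\epsilon').$$
By the triangle inequality, $\widehat P$ is within $7\sqrt k\,\mathrm{OPT}_k+\epsilon$ of $D$. ∎

*Proof of the lower bound in Theorem 3.* Work on $m=k-1$ positions, and fix the others to zero. Take
$$N=\Big\lfloor\Big(\frac{(L-1)m}{9\cdot10^6\,\alpha^2}\Big)^{1/3}\Big\rfloor,\qquad p=\frac{300\alpha N^2}{m}.$$
If $N=0$ the claim is trivial, so assume $N\ge1$. Then $mp^2\le(L-1)N/100$. Since $N=O(m^{1/3})$, this also gives $p\le1$ for large $k$.

Apply Lemma 8 with $w=1$, so that $A\le m/(10\alpha)$. Let $\delta_x$ be the point mass at $x$, and let $e_j$ be the $j$th unit vector. Define
$$\xi=\sum_{j=1}^m(\delta_{e_j}-\delta_0)+\sum_{i=1}^N\frac{\lambda_i}{p_i}\,(\mathrm{Ber}_{p_i}-\delta_0).$$
Its total mass is zero. Its moments of order $1\le s\le N$ vanish, by Lemma 8 applied to $Q(t)=t^{s-1}$. Its remaining moments satisfy $|\xi[S]|\le Ap^{|S|}$. By Lemma 7, $\|\widetilde\xi\|_1\le A2^{-N}$.

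The positive and negative parts of $\xi$ have the same mass $Z$. Summing $\xi$ over the unit vectors shows that $Z\ge m-A\ge9\alpha A$. Normalize the two parts to distributions $P$ and $Q$. They have disjoint supports. Each has mass at most $A/Z\le1/(9\alpha)$ outside the $k$ strings $0,e_1,\dots,e_m$.

An $(\alpha,1/4)$-best fit is therefore within $1/9+1/4<1/2$ of whichever of $P,Q$ generated the data, and so it identifies that distribution. But $\widetilde P$ and $\widetilde Q$ are within total variation distance $2^{-N}$. At least $2^N/3$ samples are needed. ∎
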